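\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title[Minimax Rates for Pseudo-Identified Sets]{Minimax Rates for Pseudo-Identified Sets in Misspecified Discrete Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the pseudo-identified set of a misspecified discrete response model can be learned. Violations of the model's conditional inequalities are penalized with a power $r\ge1$, there are $d$ continuous covariates, and the reduced form has H\"older smoothness $s>1$. When the pseudo-true value is unique and regular and the inequalities change sign transversally, the local minimax rate is $n^{-\rho+o(1)}$, where
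\[
\rho=\min\left\{\frac12,\ \frac{s+r-1}{2s+1},\ \frac{4s+2r-4}{4s+d+1},\ \frac{4s}{4s+d},\ \frac{s(s+r-1)}{2s+d}\right\}.
\]
All five regimes occur. Root-$n$ estimation requires $r>3/2$, which excludes the linear programming criterion. The last exponent is quadratic in $s$ and reflects uncertainty about where an inequality binds. The lower bounds limit posterior contraction under every prior. The same formula gives the minimax exponents for the share of a population with a positive conditional treatment effect and for the gain from optimal treatment assignment.
\end{abstract}

\section{Introduction}

\subsection{Overview.}
A partially identified discrete response model restricts a parameter $\gamma$ through inequalities $f(X,p(X),\gamma)\ge0$, where $p(X)$ is the conditional probability mass function (PMF) of the response. For the case in which no $\gamma$ satisfies them all, Tamer and Walker (2026) study the posterior of a pseudo-identified set, which collects the minimizers of an average of the violations. Their criteria are indexed by a power $r$. The choice $r=1$ leads to a linear program in linear systems, and $r=2$ gives the modified method of moments. Under correct specification the choice is immaterial, since all of the criteria have the same zero set. Under misspecification it changes the target. This paper asks how it changes the accuracy with which the target can be learned.

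\begin{example}[Bounds with an Invalid Instrument]\label{ex:iv}
Let $Y$ record whether a binary outcome is observed to be one, is observed to be zero, or is missing. If the outcome is mean independent of $X$, then its mean satisfies $p_1(X)\le\gamma\le1-p_2(X)$ (Manski, 1990). If mean independence fails, these intervals may have no common point. The pseudo-true value then minimizes the expected $r$th power of the distance from $\gamma$ to the interval.
\end{example}

We find the minimax exponent for every power $r\in[1,\infty)$, every smoothness $s>1$, and every number $d$ of covariates. The answer has three notable features.

First, there is a threshold at $r=3/2$. Above it, the pseudo-true value is root-$n$ estimable once $s$ is large enough. At or below it, no finite degree of smoothness suffices. In particular, the linear programming criterion does not allow a rate faster than $n^{-s/(2s+1)}$.

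Second, the conditions on the dimension differ from those for smooth functionals. With $r=2$, root-$n$ estimation is possible if $d<\min\{4s-1,2s^2\}$ and impossible if $d>\min\{4s-1,2s^2\}$. The classical boundary is $d=4s$.

Third, one of the exponents, $s(s+r-1)/(2s+d)$, is quadratic in the smoothness. It does not come from any single term in a von Mises expansion. The data locate the surface on which an inequality binds only up to a nonparametric error, and a perturbation that oscillates on a finer scale can be tied to that surface without being detected. This effect matters at ordinary values of $s$ and $d$. With $r=1$, $s=3/2$ and four covariates, it lowers the exponent from the dimension-free value $3/8$ to $9/28$.

\subsection{Literature.}
This paper draws on three literatures. The first concerns misspecified moment inequalities (Ponomareva and Tamer, 2011; Kaido and White, 2013; Andrews and Kwon, 2024). Our target is that of Tamer and Walker (2026), who give conditions for posterior consistency but no rate for the pseudo-identified set. Rates under correct specification appear in Chernozhukov, Hong and Tamer (2007) and Armstrong (2014). Ai and Chen (2007) obtain root-$n$ results for misspecified conditional moment \emph{equalities} under a quadratic criterion, which has no kink. We take the pseudo-true value as given; Andrews, Barnhard and Carlson (2026) discuss when such values are of interest.

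The second literature concerns integrals over estimated level sets, and it is the closest in technique. The gradient of our criterion is such an integral. Chernozhukov, Fern\'andez-Val and Luo (2018) develop the first-order calculus. Chen and Gao (2025) derive minimax rates for integrals over submanifolds. For a hypersurface, their rate is the $n^{-s/(2s+1)}$ familiar from Horowitz (1993). Chen, Chen and Gao (2025) contrast this rate with the root-$n$ rate for optimal welfare, on which see also Luedtke and van der Laan (2016). For nonlinear functionals, the upper bounds in this literature require enough smoothness, or a fast enough first stage, for the linear term to dominate. We characterize when the linear term determines the exponent, and we find the exponent when it does not. To our knowledge, the exponents $\rho_2$ and $\rho_4$ defined below are new, as is the matching upper bound over the full range of $(r,s,d)$.

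The third literature is on nonlinear functional estimation. The exponent $4s/(4s+d)$ is due to Bickel and Ritov (1988) and Birg\'e and Massart (1995), and our second-order lower bounds use the standard method of random signs (Ingster and Suslina, 2003). Our estimator retains selected combinations of resolution levels in a higher-order expansion, an idea from Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). For nonsmooth functionals without transversality, Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Han, Jiao and Mukherjee (2020) compare two mixtures with matching moments. Our bound for $\rho_4$ also compares two mixtures. It makes them indistinguishable by averaging out a rapid oscillation, in the spirit of lower bounds for deconvolution (Fan, 1991).

\subsection{Outline.}
Section \ref{sec:frame} defines the target and states the assumptions, Section \ref{sec:rates} gives the minimax rates, Section \ref{sec:ext} extends them to other functionals, and Section \ref{sec:conc} concludes. The Appendix contains all proofs.

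\section{Framework}\label{sec:frame}
This section defines the pseudo-true value and the neighborhoods over which risk is measured.

\subsection{The Pseudo-Identified Set.}
The data are $n$ i.i.d.\ copies of $(Y,X)$, with $Y\in\{1,\dots,K\}$ and $X\in\X=[0,1]^d$. Let $p_X$ be the density of $X$. The joint density is the vector $q=p_Xp$, which determines both $p_X$ and $p$. Given a known function $f=(f_1,\dots,f_{d_f})$ and $r\in[1,\infty)$, define
\[
Q_n(\gamma,p)=\frac1n\sum_{i=1}^n\sum_{j=1}^{d_f}\big[-f_j(X_i,p(X_i),\gamma)\big]_+^r,
\qquad Q(\gamma,q)=E_qQ_n(\gamma,p).
\]
The conditional pseudo-identified set $\tilde\Gamma_{n,I}(p)$ is the set of minimizers of $Q_n(\cdot,p)$ over the parameter space $\Gamma\subset\mathbb R^{d_\gamma}$.

For $r=1$, $Q_n$ is the criterion $Q_n^{LP}$ of Tamer and Walker (2026). For $r=2$, it is the square of their $Q_{n,2}$ with a diagonal weight matrix. The weights can be absorbed into $f$, so studentized moments are allowed. For other $r$, it equals the $r$th power of their diagonally weighted $Q_{n,r}$ whenever no two inequalities fail at the same $x$, as in Example \ref{ex:iv}.

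\subsection{Regularity Conditions.}
``Smooth'' means infinitely differentiable. A function $m$ on $\X$ is \emph{transversal} if, at each of its zeros $x$, some coordinate $l$ satisfies $0<x_l<1$ and $\partial_lm(x)\ne0$. At an interior zero, this says that the gradient does not vanish. Fix a reference density $q_0=p_{0,X}p_0$.

\begin{assumption}[Smoothness]\label{as:smooth}
The set $\Gamma$ is compact and convex. The function $f$ is smooth in a neighborhood of every $(x,p,\gamma)$ with $x\in\X$, $\gamma\in\Gamma$ and $p$ strictly positive. The density $q_0$ is smooth and strictly positive.
\end{assumption}

\begin{assumption}[Regular Pseudo-True Value]\label{as:reg}
The following conditions hold:
\begin{enumerate}
\item $Q(\cdot,q_0)$ has a unique minimizer $\gamma_0$, which is interior to $\Gamma$.
\item Each function $m_j(x)=f_j(x,p_0(x),\gamma_0)$ is transversal.
\item The Hessian of $Q(\cdot,q_0)$ at $\gamma_0$ is positive definite.
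\end{enumerate}
\end{assumption}

\begin{assumption}[Informative Crossing]\label{as:cross}
After relabeling the inequalities, there is an interior point $x_*$ with $m_1(x_*)=0$ and $m_j(x_*)>0$ for $j\ne1$. At $(x_*,p_0(x_*),\gamma_0)$, the derivative of $f_1$ in $\gamma$ and its derivative in $p$ along the simplex are both nonzero.
\end{assumption}

The Hessian in Assumption \ref{as:reg} exists by transversality, even when $r=1$; see the proof of Proposition \ref{prop:reg}. Assumption \ref{as:cross} is needed only for lower bounds. Together with transversality, it implies that $m_1$ changes sign, so the model is misspecified.

\setcounter{example}{0}
\begin{example}[Continued]
Let $\Gamma=[0,1]$, let $X$ be uniform, and set $p_{0,1}(x)=\frac12+\frac14(x_1-\frac34)$ and $p_{0,2}(x)=\frac12-\frac14(x_1-\frac14)$. The criterion is convex, and for $|t|\le1/16$,
\[
Q(\tfrac12+t,q_0)=\tfrac4{r+1}\big\{(\tfrac1{16}-t)^{r+1}+(\tfrac1{16}+t)^{r+1}\big\}.
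\]
Assumptions \ref{as:smooth}--\ref{as:cross} therefore hold for all $r$ and $d$, with $\gamma_0=1/2$.
\end{example}

For $a>0$, let $\|\cdot\|_{C^a}$ be the H\"older norm that bounds derivatives up to order $\lceil a\rceil-1$ and the $(a-\lceil a\rceil+1)$-H\"older constants of the highest ones. Fix $s>1$ and $L>0$, and define
\[
\N=\{q\text{ a density}:\ \|q-q_0\|_{C^s}\le L,\ \|q-q_0\|_\infty\le\eta\}.
\]
Only the center of $\N$ is assumed to be smooth. Let $B$ be a closed ball centered at $\gamma_0$. Throughout, first $B$ and then $\eta>0$ are taken sufficiently small and held fixed. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $q$ or $\gamma$. Write
\[
\phi(u)=u^{r-1}\mathbf 1\{u>0\}.
\]

\begin{proposition}\label{prop:reg}
Suppose Assumptions \ref{as:smooth} and \ref{as:reg} hold. For each $q\in\N$, $Q(\cdot,q)$ has a unique minimizer $\gamma(q)\in\operatorname{int}B$, and $Q(\gamma,q)-Q(\gamma(q),q)\ge c|\gamma-\gamma(q)|^2$ on $\Gamma$. On $B$, the criterion is twice continuously differentiable, its Hessian has eigenvalues in $[c,C]$, and its gradient is
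\begin{equation}\label{eq:score}
S(\gamma,q)=r\sum_j\int\phi(v_j)\,\nabla_\gamma v_j\;p_X\,dx,\qquad v_j=-f_j(x,p(x),\gamma).
\end{equation}
In particular,
\begin{equation}\label{eq:equiv}
c|\gamma-\gamma(q)|\le|S(\gamma,q)|\le C|\gamma-\gamma(q)|\qquad\text{for }\gamma\in B.
\end{equation}
\end{proposition}

\section{Minimax Rates for the Pseudo-Identified Set}\label{sec:rates}
This section states the main theorem and then presents the upper and lower bounds from which it follows.

\subsection{General Theorem.}
Define
\[
\rho_1=\frac{s+r-1}{2s+1},\quad
\rho_2=\frac{4s+2r-4}{4s+d+1},\quad
\rho_3=\frac{4s}{4s+d},\quad
\rho_4=\frac{s(s+r-1)}{2s+d},
\]
and set $\rho^*=\min_j\rho_j$ and $\rho=\min\{1/2,\rho^*\}$. We call $\tau_n$ a \emph{lower rate} if, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \sup_{q\in\N}P_q\big(|\hat\gamma-\gamma(q)|\ge c\tau_n\big)>0.
\]
The infimum runs over all estimators, including randomized ones.

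\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:smooth}--\ref{as:cross} hold. Then, for every $\varepsilon>0$:
\begin{enumerate}
\item There are estimators with $\sup_{q\in\N}E_q|\hat\gamma-\gamma(q)|\le C(n^{-1/2}+n^{-\rho^*+\varepsilon})$.
\item The sequence $n^{-\rho-\varepsilon}$ is a lower rate.
\item If $r\le3/2$, then $\sqrt{\log n/n}$ is a lower rate.
\end{enumerate}
\end{theorem}

Thus the minimax exponent is $\rho$. Root-$n$ estimation is possible when $\rho^*>1/2$, and it is impossible when $\rho^*<1/2$ or $r\le3/2$. The upper bound treats $p_X$ as unknown, while the lower bounds hold even if $p_X$ is known. Table \ref{tab} shows that each of the five exponents can be the smallest.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
 & $d=2$ & $d=8$ & $d=12$\\ \hline
$r=1$ & $\rho_1=2/5$ & $\rho_4=1/3$ & $\rho_4=1/4$\\
$r=2$ & $1/2$ & $\rho_2=8/17$ & $\rho_4=3/8$\\
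$r=3$ & $1/2$ & $1/2$ & $\rho_3=2/5$
\end{tabular}
\medskip
\caption{The Minimax Exponent $\rho$ for $s=2$}\label{tab}
\end{table}

The theorem carries over to the conditional set and to Bayesian procedures. Below, $d_{\mathcal H}$ is the Hausdorff distance and $p'$ denotes a draw from the posterior $\Pi_n$.

\begin{corollary}\label{cor:post}
Suppose Assumptions \ref{as:smooth}--\ref{as:cross} hold. Then
\[
\sup_{q\in\N}E_q\,d_{\mathcal H}\big(\tilde\Gamma_{n,I}(p),\{\gamma(q)\}\big)\le Cn^{-1/2},
\]
so Theorem \ref{thm:main}.1 also bounds the error in estimating $\tilde\Gamma_{n,I}(p)$. If $\rho<1/2$, then, for every sequence of priors and every $\varepsilon>0$,
\[
\liminf_{n\to\infty}\ \sup_{q\in\N}E_q\,\Pi_n\Big(d_{\mathcal H}\big(\tilde\Gamma_{n,I}(p'),\tilde\Gamma_{n,I}(p)\big)>n^{-\rho-\varepsilon}\,\Big|\,\text{data}\Big)>0.
\]
\end{corollary}

\subsection{Attaining the Rate.}
By \eqref{eq:equiv}, the main task is to estimate the gradient. Each coordinate of \eqref{eq:score} is a finite sum of functionals of the form
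\begin{equation}\label{eq:T}
T(\gamma,q)=\int\phi\big(v(x,q(x),\gamma)\big)\,G(x,q(x),\gamma)\,dx.
\end{equation}

\begin{proposition}\label{prop:upper}
Let $q_0$ be smooth and strictly positive, let $v$ and $G$ be smooth on $\X\times(0,\infty)^K\times B$, and let $x\mapsto v(x,q_0(x),\gamma_0)$ be transversal. For every $\varepsilon>0$, there are estimators $\hat T(\gamma)$ with
\[
\sup_{\gamma\in B}\sup_{q\in\N}E_q|\hat T(\gamma)-T(\gamma,q)|\le C(n^{-1/2}+n^{-\rho^*+\varepsilon}).
\]
\end{proposition}

The construction has three parts. We split $\phi$ into smooth pieces of dyadic widths $w$, discarding the narrowest ones. We expand each piece to a high fixed order around a pilot estimate of $q$, and split the pilot's error by resolution level. We then estimate each resulting term without bias if the bound on its standard deviation is below the bound on its size, and set it to zero otherwise.

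Terms of arbitrarily high order may be needed, yet no order above two appears in $\rho$. A term of order $k$ near the binding surface has the exponent
\[
\frac{k\{k(s-1)+r\}}{k(2s+d)-d+1},
\]
which is $\rho_1$ for $k=1$ and $\rho_2$ for $k=2$. When $d\ge2$, the minimizing $k$ diverges as $s\downarrow1$, which suggests infinitely many regimes. Lemma \ref{lem:exp} in the Appendix shows that, once $\rho_4$ is included, none of the orders $k\ge3$ lowers the minimum.

\subsection{Sources of the Lower Bound.}
Four of the five exponents come from first- and second-order perturbations of $p_0$.

\begin{proposition}\label{prop:low}
Under Assumptions \ref{as:smooth}--\ref{as:cross}, $n^{-1/2}$, $n^{-\rho_1}$ and $n^{-\rho_2}$ are lower rates. So is $n^{-\rho_3}$ if $r>2$, and so is $\sqrt{\log n/n}$ if $r=3/2$.
\end{proposition}

The threshold $3/2$ has a simple explanation. The derivative of $\gamma(q)$ with respect to $p(x)$ involves $\phi'(v_j(x))$, and $\phi'$ is square integrable near zero exactly when $r>3/2$. The remaining exponent needs a different construction.

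\begin{proposition}\label{prop:alias}
Suppose Assumptions \ref{as:smooth}--\ref{as:cross} hold and $\rho_4<\min\{1/2,\rho_1\}$. Then $n^{-\rho_4-\varepsilon}$ is a lower rate for every $\varepsilon>0$.
\end{proposition}

For intuition, let $H=n^{-1/(2s+d)}$. On a cube of side $H$, the level of $p$ can be learned only to within $H^s$, and the same is true of the position of the binding surface. Shift the surface at random by that amount in each cube. Then add a ripple of wavelength $w$ slightly below $H^s$ and amplitude $w^s$, with its phase locked to the shifted surface. Even after pooling all cubes, the data do not reveal whether the surface lies on a crest or in a trough. The phase nevertheless moves the pseudo-true value by about $w^{s+r-1}\approx n^{-\rho_4}$.

\section{Extensions}\label{sec:ext}
This section applies the same arguments to the functional \eqref{eq:T} when it does not involve $\gamma$.

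\begin{theorem}\label{thm:fun}
Let $q_0$, $v$ and $G$ be as in Proposition \ref{prop:upper}, with no dependence on $\gamma$. Suppose that, at $(x_*,q_0(x_*))$ for some interior $x_*$, we have $v=0$ and $G\ne0$, and $v$ has a nonzero derivative in $q$ in a direction whose coordinates sum to zero. Then all conclusions of Theorem \ref{thm:main} hold with $T(q)$ in place of $\gamma(q)$.
\end{theorem}

\begin{example}[Optimal Treatment Assignment]
Let $Y$ consist of a binary treatment and a binary outcome, and assume unconfoundedness. The conditional average treatment effect $v$ is a smooth function of $q(x)$. Suppose that at $q_0$ it is transversal and changes sign, and take $G=p_X$.

With $r=1$, $T$ is the share of the population whose conditional effect is positive. Its minimax exponent is
\[
\min\left\{\frac s{2s+1},\ \frac{4s-2}{4s+d+1},\ \frac{s^2}{2s+d}\right\}.
\]
The dimension-free exponent $s/(2s+1)$ is therefore attainable if and only if $d\le\min\{2s^2-s,\ 4s-1-2/s\}$.

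With $r=2$, $T$ is the gain from optimal assignment relative to treating no one. Its minimax exponent is
\[
\min\left\{\frac12,\ \frac{4s}{4s+d+1},\ \frac{s(s+1)}{2s+d}\right\}.
\]
Both lower bounds hold when the propensity score and covariate distribution are known, since it suffices to perturb the outcome distribution of the treated.
\end{example}

\section{Conclusion}\label{sec:conc}
The power used to aggregate violations determines both the pseudo-true value and the rate at which it can be learned. Powers at or below $3/2$ rule out root-$n$ estimation, and at low smoothness the unknown position of the binding surface becomes the main obstacle.

Our results identify the exponent but not the subpolynomial factors. The estimator uses knowledge of $\N$ and is meant to establish attainability. We do not cover $r=\infty$, nondiagonal weight matrices, or functions $f$ that are discontinuous in $p$. Whether the Gaussian process posterior of Tamer and Walker (2026) attains the exponent remains open.

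\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ai, C. and Chen, X. (2007). Estimation of possibly misspecified semiparametric conditional moment restriction models with different conditioning variables. \emph{Journal of Econometrics}, 141, 5--43.

Andrews, D. W. K. and Kwon, S. (2024). Misspecified moment inequality models: Inference and diagnostics. \emph{Review of Economic Studies}, 91, 45--76.

Andrews, I., Barnhard, H. and Carlson, J. (2026). True and pseudo-true parameters. arXiv:2604.15563.

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics}, 181, 92--116.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 381--393.

Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics}, 23, 11--29.

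Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 1012--1041.

Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

Chen, X. and Gao, W. Y. (2025). Semiparametric learning of integral functionals on submanifolds. arXiv:2507.12673.

Chernozhukov, V., Fern\'andez-Val, I. and Luo, Y. (2018). The sorted effects method: Discovering heterogeneous effects beyond their averages. \emph{Econometrica}, 86, 1911--1938.

Chernozhukov, V., Hong, H. and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica}, 75, 1243--1284.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Applied and Computational Harmonic Analysis}, 1, 54--81.

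Erd\'elyi, A. (1956). \emph{Asymptotic Expansions}. Dover.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19, 1257--1272.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields}, 177, 1243--1294.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. \emph{Econometric Theory}, 9, 1--18.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kaido, H. and White, H. (2013). Estimating misspecified moment inequality models. In \emph{Recent Advances and Future Directions in Causality, Prediction, and Specification Analysis}. Springer.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Annals of Statistics}, 24, 485--507.

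Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44, 713--742.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review}, 80, 319--323.

Ponomareva, M. and Tamer, E. (2011). Misspecification in moment inequality models: Back to moment equalities? \emph{Econometrics Journal}, 14, 186--203.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.

Tamer, E. and Walker, C. D. (2026). Nonparametric Bayesian inference for partially identified discrete response models. arXiv:2608.25814.

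\endgroup

\appendix

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Step 1 proves the upper bound, and Step 2 collects the lower bounds.

\step{1} By Proposition \ref{prop:reg}, there are a step size $c_1>0$ and $\kappa<1$ such that $|\gamma-c_1S(\gamma,q)-\gamma(q)|\le\kappa|\gamma-\gamma(q)|$ on $B\times\N$. Let $J=\lceil\log^2n\rceil$, and form disjoint subsamples of sizes $n_t=\lfloor n/\{2(J-t+1)^2\}\rfloor$ for $t=1,\dots,J$. Let $\hat S_t$ estimate \eqref{eq:score} from subsample $t$ as in Proposition \ref{prop:upper}. Start anywhere in $B$, and let $\gamma^t$ be the projection of $\gamma^{t-1}-c_1\hat S_t(\gamma^{t-1})$ onto $B$. Since $\gamma^{t-1}$ is independent of subsample $t$,
\[
E_q|\gamma^J-\gamma(q)|\le C\kappa^J+C\sum_{t=1}^J\kappa^{J-t}\big(n_t^{-1/2}+n_t^{-\rho^*+\varepsilon}\big)\le C(n^{-1/2}+n^{-\rho^*+\varepsilon}).
\]

\step{2} If $r\le2$, then $\rho_2<\rho_3$, so $\rho=\rho_3$ requires $r>2$. Hence Proposition \ref{prop:low} gives Part 2 unless $\rho_4$ is strictly the smallest of the five exponents. In that case Proposition \ref{prop:alias} applies. Part 3 follows from Proposition \ref{prop:low}, because $\rho_1<1/2$ when $r<3/2$.
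\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:post}]
Let $Z(\gamma)=Q_n(\gamma,p)-Q(\gamma,q)$. The summands of $Q_n$ are uniformly Lipschitz in $\gamma$. By Hoeffding's inequality, $Z(\gamma)-Z(\gamma')$ is sub-Gaussian with scale $C|\gamma-\gamma'|/\sqrt n$. Chaining over a Euclidean ball gives
\[
E_q\sup_{|\gamma-\gamma(q)|\le u}|Z(\gamma)-Z(\gamma(q))|^2\le Cu^2/n.
\]
If $Q_n$ has a minimizer $\gamma$ with $u/2<|\gamma-\gamma(q)|\le u$, then $|Z(\gamma)-Z(\gamma(q))|\ge cu^2$ by quadratic growth. This has probability at most $C/(nu^2)$. Summing over dyadic shells gives $P_q(d_{\mathcal H}(\tilde\Gamma_{n,I}(p),\{\gamma(q)\})>u)\le C/(nu^2)$, and integrating proves the first claim.

For the second claim, the lexicographically smallest point $\hat\gamma$ of $\tilde\Gamma_{n,I}(p')$ is a randomized estimator. It satisfies
\[
|\hat\gamma-\gamma(q)|\le d_{\mathcal H}\big(\tilde\Gamma_{n,I}(p'),\tilde\Gamma_{n,I}(p)\big)+d_{\mathcal H}\big(\tilde\Gamma_{n,I}(p),\{\gamma(q)\}\big).
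\]
Apply the first claim and Theorem \ref{thm:main}.2 with a slack smaller than $\min\{\varepsilon,1/2-\rho\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fun}]
The upper bound is Proposition \ref{prop:upper}. For the lower bounds, change the sign of $G$ if necessary. The representation \eqref{eq:rep} below then holds for $T(q_\delta)-T(q_0)$, with $\zeta=z_1$ and a scalar $A\ge c$. Thus $T(q_\delta)-T(q_0)=F(\delta)$, and Lemma \ref{lem:test} and the proof of Proposition \ref{prop:low} apply directly.

In the proof of Proposition \ref{prop:alias}, replace $\bar S_\theta(\gamma_n)$ by $\bar T_\theta-\bar T_0$, where $\bar T_\theta$ is the prior mean of $T$. The variance bound in Step 2 is unchanged. So is the Fourier coefficient in Step 3, since constants do not contribute to it. Hence $T$ concentrates at two values at least $\tau_n$ apart under two indistinguishable priors.
\end{proof}

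\section{Proofs of Propositions}

\subsection{Proofs of Propositions \ref{prop:reg} and \ref{prop:upper}}
For $h\in(0,1]$, let $\|g\|_{a,h}$ be the $C^a$ norm of $x\mapsto g(hx)$. Write $D=2s+d$.

\begin{lemma}\label{lem:trans}
Let $m_0$ be smooth and transversal. There is a dyadic $w_0\in(0,1)$ such that the following hold for all $w\in(0,w_0]$ and all continuously differentiable $m$ with $\|m-m_0\|_{C^1}\le w_0$.
\begin{enumerate}
\item The set $\{|m|\le2w\}$ has volume at most $Cw$.
\item Let $\psi$ be bounded, supported in $[-2,2]$, and orthogonal to polynomials of degree less than $a$. If $\|\nabla m\|_{a,h}\le C_0$, then
\[
\Big|\int_\X\psi(m/w)\,g\,dx\Big|\le Cw\,(w/h)^a\,\|g\|_{a,h},
\]
where $C$ depends only on $m_0$, $a$, $\psi$ and $C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cover the zeros of $m_0$ by finitely many boxes $U$ that are relatively open in $\X$. By transversality, we may choose each box so that, for some $l$, its $l$th side is an open subinterval of $(0,1)$ and $|\partial_lm_0|\ge2c$ on $U$. Take smooth functions $\chi_U\ge0$, compactly supported in $U$, that sum to one on $\{|m_0|\le c'\}$ for some $c'>0$. For small $w_0$, that set contains $\{|m|\le2w\}$, and $|\partial_lm|\ge c$ on $U$.

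Let $x'$ collect the coordinates other than $x_l$. On each line in direction $l$, substitute $u=m(x)$. This gives Part 1 and
\[
\int\psi(m/w)\chi_Ug\,dx=\iint\psi(u/w)\,\tilde g_{x'}(u)\,du\,dx',\qquad
\tilde g_{x'}(u)=\frac{\chi_Ug}{|\partial_lm|}\bigg|_{m=u}.
\]
We extend $\tilde g_{x'}$ by zero, which is harmless because $\chi_U$ vanishes near both ends of the line. The derivative of $t\mapsto m(ht,x')/h$ is bounded in $C^a$ and bounded away from zero. The product, chain and inverse function rules therefore give $\|\tilde g_{x'}\|_{a,h}\le C\|g\|_{a,h}$. Subtracting the Taylor polynomial of $\tilde g_{x'}$ at zero leaves the integral unchanged, and the remainder is at most $C|u/h|^a\|g\|_{a,h}$. This proves Part 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
Since $s>1$, the Arzel\`a--Ascoli theorem gives $\sup_\N\|q-q_0\|_{C^1}\to0$ as $\eta\to0$. Hence Lemma \ref{lem:trans} applies to each $v_j$ on $B\times\N$. The zero set of $v_j$ is null, so dominated convergence yields \eqref{eq:score}.

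Consider one term $\int\phi(v)G$ of a coordinate of \eqref{eq:score}, and split it using the functions $\chi_U$. The part weighted by $1-\sum\chi_U$ involves only values of $v$ away from zero, where $\phi$ is smooth. If $\phi$ were smooth everywhere, the $\gamma$-gradient of the part weighted by $\chi_U$ would be
\[
\int\phi(v)\,\chi_U\nabla_\gamma G\,dx+\iint\frac{\chi_UG\,\nabla_\gamma v}{|\partial_lv|}\bigg|_{v=u}\,d\phi(u)\,dx'.
\]
The last integrand has bounded support and is jointly continuous in $(u,x',\gamma,q)$, with the $C^1$ topology on $q$. Also, $d\phi$ is a locally finite measure. Mollifying $\phi$ and passing to the limit shows that the formula holds for $\phi$ itself and is continuous in $(\gamma,q)$.

The Hessian bounds now follow from Assumption \ref{as:reg}.3. As $\eta\to0$, $Q(\cdot,q)\to Q(\cdot,q_0)$ uniformly on $\Gamma$. So for small $\eta$, the infimum of $Q(\cdot,q)$ outside $\operatorname{int}B$ exceeds its minimum by a fixed amount. The remaining claims follow from strong convexity on $B$.
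\end{proof}

The next lemma compares the size of a higher-order term with the cost of estimating it.

\begin{lemma}\label{lem:exp}
Let $k\ge2$, $H\in(0,1)$ and $a^*=\min\{s,D/(2s+1)\}$. For $H^{a^*}\le w\le1$ and $0<h_1\le\dots\le h_k\le H$, define
\[
\beta=w^{r-k}\min\{w,h_1\}^s\prod_{i\ge2}h_i^s,\qquad
\sigma=w^{r-k-1/2}H^{D/2}\prod_{i\ge2}\big(H^D/h_i^d\big)^{1/2}.
\]
Then $\min\{\beta,\sigma\}\le H^{D\rho^*}$.
\end{lemma}

\begin{proof}
Step 1 reduces the claim to three values of $w$, and Step 2 checks them.

\step{1} Write $w=H^a$, $h_i=H^{1+u_i}$ and $u=\sum_{i\ge2}u_i$, so that $u_1\ge u/(k-1)$. With $g(a)=(r-k)a+(k-1)s$,
\[
\log_H\beta=g(a)+s\max\{a,1+u_1\}+su,\qquad \log_H\sigma=g(a)+\frac{D-a-du}2.
\]
Bound $\max\{a,1+u_1\}$ below either by $1+u/(k-1)$ or by $a$. In each case the first expression is bounded below by an increasing affine function of $u$, while the second is decreasing. Their maximum is at least the value where the two lines cross. Thus $\log_H\min\{\beta,\sigma\}$ is at least each of
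\[
L_1(a)=g(a)+s+\frac{sk(d-a)}{kD-d},\qquad
L_2(a)=g(a)+sa+s\Big(1-\frac{(2s+1)a}D\Big).
\]
Let $a_k=kD/(kD-d+1)$. Direct substitution gives
\[
L_1(0)=\frac{k^2sD}{kD-d},\qquad L_1(a_k)=L_2(a_k)=\{k(s-1)+r\}a_k,
\]
and $L_2(a^*)\ge(s+r-1)a^*$. We use $L_1$ for $a\le a_k$ and $L_2$ for $a_k\le a\le a^*$. Both are affine, so it suffices to show that these three values are at least $D\rho^*$.

\step{2} The first value is increasing in $k\ge2$ and equals $D\rho_3$ at $k=2$. For the third, $(s+r-1)a^*=D\min\{\rho_1,\rho_4\}$. For the second, we need
\[
R(k):=k\{k(s-1)+r\}-\rho^*(kD-d+1)\ge0.
\]
We have $R(2)\ge0$ because $\rho^*\le\rho_2$. For $k\ge2$,
\[
R(k+1)-R(k)\ge5(s-1)+r-D\rho^*.
\]
Put $\mu=\min\{s+r-1,4\}$. From $\rho^*\le\min\{\rho_3,\rho_4\}$ we obtain
\[
D\rho^*\le s\mu=\mu+(s-1)\mu\le(s+r-1)+4(s-1)=5(s-1)+r.
\]
Hence $R(k)\ge R(2)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
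The proof has five steps. Step 1 smooths $\phi$, Step 2 constructs a pilot estimator, Step 3 expands around it, Step 4 treats the higher-order terms, and Step 5 combines the bounds. All bounds are uniform in $\gamma\in B$, which we suppress.

Let $\ell=\log n$, let $H$ be dyadic with $H\asymp n^{-1/D}$, and let $N=\lceil s\rceil+2$. Fix a small $\varepsilon'>0$ and an integer $\bar k>D/\varepsilon'$. Split the sample into $\bar k+1$ folds of size $\lfloor n/(\bar k+1)\rfloor$, numbered $0,\dots,\bar k$.

\step{1} Choose a smooth $\phi_1$ that equals $\phi$ outside $[-1,1]$, with $\phi-\phi_1$ orthogonal to polynomials of degree less than $N$. Such a function is obtained by cutting off $\phi$ near zero and restoring the moments with a polynomial times a bump function. Put $\phi_w(u)=w^{r-1}\phi_1(u/w)$ and $\psi=\phi_1-\phi_2$. By homogeneity of $\phi$,
\[
\phi-\phi_w=w^{r-1}(\phi-\phi_1)(\cdot/w),\qquad \phi_w-\phi_{2w}=w^{r-1}\psi(\cdot/w).
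\]
The function $\psi$ is smooth and supported in $[-2,2]$. It and its derivatives are orthogonal to polynomials of degree less than $N$.

Let $\underline w$ be the smallest dyadic number that is at least $\max\{H^{s-\varepsilon'},H^{D/(2s+1)}\}$. Below, $w$ ranges over the dyadic numbers in $[\underline w,w_0]$. Set $\psi_{w_0}=\phi_{w_0}$ and $\psi_w=\phi_w-\phi_{2w}$ for $w<w_0$, and define
\[
\Phi_w(x,\mathsf q)=\psi_w(v(x,\mathsf q))\,G(x,\mathsf q),\qquad T_w=\int\Phi_w(x,q(x))\,dx.
\]
Since $\sum_w\psi_w=\phi_{\underline w}$, Lemma \ref{lem:trans} with $a=s-1$ and $h=1$ gives
\begin{equation}\label{eq:trunc}
\Big|T-\sum_wT_w\Big|\le C\underline w^{\,s+r-1}\le C\big(n^{-\rho_1}+n^{-\rho_4(1-\varepsilon'/s)}\big).
\end{equation}

\step{2} For small dyadic $h$, let $P_h(x,z)$ be the projection kernel at resolution $h$ of a sufficiently regular tensor-product wavelet basis on $\X$ (Cohen, Daubechies and Vial, 1993). We use three properties: $P_h(x,z)=0$ for $|x-z|>Ch$; $|\partial_x^\alpha P_h|\le Ch^{-d-|\alpha|}$ for $|\alpha|\le N$; and $P_h$ reproduces polynomials of degree less than $N$.

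Let $\mathbb P_i$ be the empirical measure of fold $i$, viewed as a vector of $K$ measures on $\X$. Define
\[
\hat q=P_H\mathbb P_0,\qquad\Delta_H=P_Hq-\hat q,\qquad\Delta_h=(P_h-P_{2h})q\quad(h<H).
\]
Then $q-\hat q=\sum_{h\le H}\Delta_h$. At any $x$, the $\alpha$th derivative of $P_hq$ is within $Ch^{s-|\alpha|}$ of that of the Taylor polynomial of $q$ at $x$. For $\Delta_H$, apply Bernstein's inequality on a polynomially fine grid, using $nH^d\asymp H^{-2s}$. We obtain an event of probability at least $1-C/n$ on which
\begin{equation}\label{eq:pilot}
\|\partial^\alpha\Delta_h\|_\infty\le C\ell h^{s-|\alpha|}\qquad\text{for all }h\le H\text{ and }|\alpha|<N.
\end{equation}
On this event, $\|\hat q-q\|_\infty\le C\ell H^s$, $\|\hat q-q\|_{C^1}\le C\ell H^{s-1}$, and $\|\partial^\alpha\hat q\|_\infty\le CH^{1-|\alpha|}$ for $1\le|\alpha|<N$. So for large $n$, Lemma \ref{lem:trans} applies to $\hat m(x)=v(x,\hat q(x))$, with $\|\nabla\hat m\|_{s,h}\le C$ for all $h\le H$. In Steps 3 and 4 we condition on fold $0$ and work on this event.

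\step{3} Let $\partial^k\Phi_w$ denote the $k$th derivative in $\mathsf q$. For $w<w_0$,
\begin{equation}\label{eq:der}
\partial^k\Phi_w=\sum_{j\le k}w^{r-1-j}\,\psi^{(j)}(v/w)\,G_{k,j},
\end{equation}
where the tensors $G_{k,j}(x,\mathsf q)$ are smooth and do not depend on $w$. Thus $\partial^k\Phi_w(x,\hat q(x))$ is bounded by $Cw^{r-1-k}$ and is supported on a set of volume at most $Cw$. The same bounds are trivial for $w=w_0$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
T_w=\int\Phi_w(x,\hat q)\,dx+\int\partial\Phi_w(x,\hat q)[q-\hat q]\,dx+\sum_{k=2}^{\bar k}\frac1{k!}\sum_{\mathbf h}T_{w,\mathbf h}+O(n^{-1}),
\end{equation}
where $\mathbf h=(h_1,\dots,h_k)$ has dyadic entries in $[n^{-1},H]$ and
\[
T_{w,\mathbf h}=\int\partial^k\Phi_w(x,\hat q)[\Delta_{h_1},\dots,\Delta_{h_k}]\,dx.
\]
Indeed, the Taylor remainder is at most $C(\ell H^s/w)^{\bar k+1}\le C(\ell H^{\varepsilon'})^{\bar k+1}\le C/n$. Omitting the levels $h<n^{-1}$ from the term of order $k$ costs at most $Cw^{r-k}n^{-s}(\ell H^s)^{k-1}\le C/n$.

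Estimate the linear term in \eqref{eq:taylor} by replacing $q\,dx$ with $d\mathbb P_1$. This estimator is unbiased and has standard deviation at most $Cw^{r-3/2}n^{-1/2}$. The sum of these bounds over $w$ is at most $Cn^{-1/2}$ if $r>3/2$, and at most $C\ell n^{-\rho_1}$ otherwise.

\step{4} Fix $w$, $k\ge2$ and $\mathbf h$. By symmetry, assume $h_1\le\dots\le h_k$, and let $\beta$ and $\sigma$ be as in Lemma \ref{lem:exp}. We first claim that
\begin{equation}\label{eq:size}
|T_{w,\mathbf h}|\le C\ell^k\beta.
\end{equation}
If $w\ge h_1$, this follows from \eqref{eq:pilot} and the bounds after \eqref{eq:der}. If $w<h_1$, apply Lemma \ref{lem:trans} to each term of \eqref{eq:der}, with $a=s$, $h=h_1$ and $g=G_{k,j}(x,\hat q)[\Delta_{h_1},\dots,\Delta_{h_k}]$. Since $\|g\|_{s,h_1}\le C\ell^k\prod_ih_i^s$, this gives \eqref{eq:size}.

Next, let $\hat\Delta_i$ be $\Delta_{h_i}$ with $q$ replaced by $\mathbb P_i$. Let $\hat T_{w,\mathbf h}$ be $T_{w,\mathbf h}$ with each $\Delta_{h_i}$ replaced by $\hat\Delta_i$. The folds are independent, so $\hat T_{w,\mathbf h}$ is unbiased. It is a sum of $K^k$ scalar integrals $\int\omega\prod_i\hat\Delta_{i,y_i}$, each with $\int\omega^2\le Cw^{2(r-k)-1}$.

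Fix one such integral. Write $E[\hat\Delta_{i,y_i}(x)\hat\Delta_{i,y_i}(x')]=a_i+c_i$, where $a_i(x,x')$ is the product of the means and $c_i(x,x')$ is the covariance. Put $\nu_i=H^D/h_i^d$, so that $\nu_i\ge H^{2s}$. Then
\[
|a_i|\le C\ell^2H^{2s},\qquad |c_i|\le\frac Cn\big(h_i^{-d}\mathbf 1\{|x-x'|\le Ch_i\}+1\big)\le C\nu_i.
\]
The covariance of the two products at $x$ and $x'$ is
\[
\prod_i(a_i+c_i)-\prod_ia_i=\sum_i\Big(\prod_{j<i}a_j\Big)c_i\prod_{j>i}(a_j+c_j).
\]
Since $|a_j|\le C\ell^2\nu_{j+1}$ for $j<i$, the $i$th summand is at most $C\ell^{2k}|c_i|\prod_{j\ge2}\nu_j$ in absolute value. Moreover, $\sup_x\int|c_i|\,dx'\le C/n$, so $\iint|\omega(x)\omega(x')c_i|\le Cn^{-1}\int\omega^2$. Therefore
\begin{equation}\label{eq:var}
\operatorname{Var}(\hat T_{w,\mathbf h})\le C\ell^{2k}\sigma^2.
\end{equation}

\step{5} In \eqref{eq:taylor}, keep the first term and estimate the second as in Step 3. Estimate $T_{w,\mathbf h}$ by $\hat T_{w,\mathbf h}$ if $\sigma\le\beta$, and by zero otherwise. Sum over $w$ and clip the result to a bounded interval containing all values of $T$. If $\hat q$ is not strictly positive, return zero. This defines $\hat T$.

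There are $O(\ell^{\bar k+1})$ pairs $(w,\mathbf h)$. By \eqref{eq:size}, \eqref{eq:var} and Lemma \ref{lem:exp}, each contributes at most $C\ell^{\bar k}n^{-\rho^*}$ to the expected error. The failure of \eqref{eq:pilot} contributes $C/n$. Adding \eqref{eq:trunc} and the bounds of Step 3, and taking $\varepsilon'$ small, completes the proof.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:low} and \ref{prop:alias}}
We begin with a local representation of the gradient. By Assumption \ref{as:cross}, there is $e\in\mathbb R^K$ with $\sum_ye_y=0$ such that
\[
V(x,\delta,\gamma)=-f_1(x,p_0(x)+\delta e,\gamma)
\]
has $\partial_\delta V>0$ at $(x_*,0,\gamma_0)$. By the implicit function theorem, near this point $V=V_0\cdot(\zeta(x,\gamma)+\delta)$, where $\zeta$ and $V_0(x,\delta,\gamma)>0$ are smooth. Transversality gives $\nabla_x\zeta(x_*,\gamma_0)\ne0$. We may therefore use smooth coordinates $z=(z_1,z')$ on a small cube centered at $x_*$, with $z_1=\zeta(x,\gamma_0)$. The other inequalities are slack on this cube.

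For a function $\delta$ supported in a fixed compact subcube, put $q_\delta=p_{0,X}(p_0+\delta e)$. All perturbations below satisfy $\|\delta\|_\infty\to0$, and their $C^s$ norms are small once the constants $c$ in their amplitudes are small. Hence $q_\delta\in\N$ for large $n$. By \eqref{eq:score}, for $\gamma$ near $\gamma_0$,
\begin{equation}\label{eq:rep}
S(\gamma,q_\delta)-S(\gamma,q_0)=\int\big\{\Psi(z,\zeta+\delta)-\Psi(z,\zeta)\big\}\,dz,\qquad\Psi(z,u)=A(z,u)\phi(u).
\end{equation}
Here $A$ is $rV_0^{r-1}\nabla_\gamma V\,p_{0,X}$ times the Jacobian, evaluated at $\delta=u-\zeta$. It is smooth in $(z,u,\gamma)$. After relabeling and possibly reversing a coordinate of $\gamma$, and shrinking the cube, its first coordinate satisfies $A_1\ge c$. Let $F(\delta)$ be the first coordinate of \eqref{eq:rep} at $\gamma=\gamma_0$. Since $S(\gamma_0,q_0)=0$, \eqref{eq:equiv} gives $|\gamma(q_\delta)-\gamma_0|\ge c|F(\delta)|$. Finally, define
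\[
\langle\delta,\delta'\rangle=\int\delta\delta'\sum_y\frac{e_y^2}{p_{0,y}}\;p_{0,X}\,dx.
\]

\begin{lemma}\label{lem:test}
For each $n$, let $\delta$ and $\delta'$ be independent draws from a prior on such perturbations. If $E\exp(n\langle\delta,\delta'\rangle)\le C$, and $|F(\delta)|\ge\tau_n$ with probability at least $1/2$, then $\tau_n$ is a lower rate.
\end{lemma}

\begin{proof}
The likelihood ratio of the mixture with respect to $q_0$ has second moment $E(1+\langle\delta,\delta'\rangle)^n\le C$. Choose $c$ so that $|F(\delta)|\ge\tau_n$ implies $|\gamma(q_\delta)-\gamma_0|\ge2c\tau_n$. Suppose that an estimator errs by $c\tau_n$ or more with probability at most $t$ throughout $\N$. Then the event $\{|\hat\gamma-\gamma_0|\ge c\tau_n\}$ has probability at most $t$ under $q_0$ and at least $(1-t)/2$ under the mixture. By the Cauchy--Schwarz inequality, $(1-t)/2\le\sqrt{Ct}$. This bounds $t$ away from zero.
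\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
We verify the conditions of Lemma \ref{lem:test}. Step 1 uses deterministic perturbations, and Step 2 uses random signs.

\step{1} For $\delta\ge0$, the monotonicity of $\phi$ and the smoothness of $A_1$ give
\begin{equation}\label{eq:mono}
F(\delta)\ge c\int\{\phi(z_1+\delta)-\phi(z_1)\}\,dz-C\int\delta\,\phi(z_1)\,dz.
\end{equation}
Take $\delta=\lambda b_1(z_1/h)b_2(z')$ with $0<\lambda\le h$. Here $b_1$ and $b_2$ are fixed smooth bumps with values in $[0,1]$, $b_1=1$ on $[-1,1]$, and $b_2$ is omitted if $d=1$. For $0\le t\le h$,
\[
\int_{-h}^h\{\phi(u+t)-\phi(u)\}\,du=\int_h^{h+t}\phi\ge th^{r-1}.
\]
Thus $F(\delta)\ge c\lambda h^{r-1}-C\lambda h^r$, which is at least $c\lambda h^{r-1}$ for small $h$. Also, $\langle\delta,\delta\rangle\le C\lambda^2h$ and $\|\delta\|_{C^s}\le C\lambda h^{-s}$. A small fixed $h$ with $\lambda=n^{-1/2}$ gives the rate $n^{-1/2}$. The choice $h=n^{-1/(2s+1)}$ and $\lambda=ch^s$ gives $n^{-\rho_1}$.

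If $r=3/2$, take $\delta=\lambda(z_1^2+h^2)^{-1/4}b(z)$, where $b\ge0$ is a fixed bump equal to one near the origin, $h=n^{-1/(4s+2)}$ and $\lambda=(n\log n)^{-1/2}$. Then $\|\delta\|_{C^s}\le C\lambda h^{-s-1/2}\to0$, $n\langle\delta,\delta\rangle\le C$, and $\delta\le h$ for large $n$. For $z_1\ge h$, we have $\sqrt{z_1+\delta}-\sqrt{z_1}\ge\delta/(3\sqrt{z_1})$. So \eqref{eq:mono} gives $F(\delta)\ge c\lambda\log n-C\lambda\ge c\sqrt{\log n/n}$.

\step{2} Let $b\in C_c^\infty((-1,1)^d)$ be nonzero, and take $M$ disjoint cubes of side $2h$ with centers $z^l$. Set
\[
\delta=ch^s\sum_{l=1}^M\xi_l\,b\big((z-z^l)/h\big),
\]
where the $\xi_l$ are independent random signs. From $\cosh t\le e^{t^2/2}$,
\[
E\exp(n\langle\delta,\delta'\rangle)\le\exp(CMn^2h^{4s+2d}).
\]
The variable $F(\delta)$ is affine in the signs, so it is symmetric about its mean $\bar F$. Hence $|F(\delta)|\ge|\bar F|$ with probability at least $1/2$.

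For $\rho_2$, take $h=n^{-2/(4s+d+1)}$ and place $M\asymp h^{1-d}$ centers on $\{z_1=0\}$. Cube $l$ contributes $h^{d+r-1}\{g_l(\xi_lt)-g_l(0)\}$ to $F$, where $t=ch^{s-1}\to0$ and
\[
g_l(t)=\int_{(-1,1)^d}A_1\big(z^l+hy,\ h(y_1+tb(y))\big)\,\phi(y_1+tb(y))\,dy.
\]
Substituting $u=y_1+tb(y)$ removes $t$ from the argument of $\phi$. This shows that $g_l$ is jointly smooth in $(t,h,z^l)$ for small $t$. At $h=0$,
\[
g_l''(0)=A_1(z^l,0)\int\phi(y_1)\,\partial_1^2(b^2)\,dy.
\]
This identity is integration by parts when $\phi$ is smooth, and both sides are continuous in $\phi\in L^1(-1,1)$. Choose $b$ so that the integral is nonzero. This is possible because otherwise, by polarization, $\phi''$ would vanish as a distribution on $(-1,1)$. The even parts of all contributions then have the same sign for large $n$, and
\[
|\bar F|\ge cMh^{d+r-1}t^2\ge ch^{2s+r-2}=cn^{-\rho_2}.
\]

For $\rho_3$, let $r>2$. Then $\partial_u^2\Psi_1=(r-1)(r-2)A_1u^{r-3}(1+O(u))$ is positive for small $u>0$. Take $h=n^{-2/(4s+d)}$, and place $M\asymp h^{-d}$ cubes in a fixed closed box on which $z_1$ is small and positive. Strong convexity in $u$ gives $\bar F\ge ch^{2s}=cn^{-\rho_3}$. In both cases $Mn^2h^{4s+2d}$ is bounded.
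\end{proof}

The last proof uses a classical asymptotic formula (Erd\'elyi, 1956, Section 2.8). There is a complex constant $c_r\ne0$ such that, for $g\in C_c^\infty(\mathbb R)$,
\begin{equation}\label{eq:erd}
\int_0^\infty e^{\mathrm i\Lambda u}u^{r-1}g(u)\,du=c_r\Lambda^{-r}g(0)+O(\Lambda^{-r-1})\qquad\text{as }\Lambda\to\infty.
\end{equation}
The remainder is uniform over functions $g$ with a common compact support and common bounds on their derivatives.

\begin{proof}[Proof of Proposition \ref{prop:alias}]
We construct priors indexed by a phase $\theta$. Step 1 shows that they are indistinguishable, Step 2 shows that the gradient concentrates under each, Step 3 shows that its mean depends on $\theta$, and Step 4 concludes.

The hypothesis says that $d>2s\mu$, where $\mu=\max\{s-1/2,\ s+r-2\}$. Hence $d\ge2$ and
\begin{equation}\label{eq:gap}
(s-1)(s+r-1)\le(s-1)(\mu+1)\le s\mu-\tfrac12<\tfrac{d-1}2.
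\end{equation}
For a small $\varepsilon'>0$, set
\[
H=n^{-1/D},\qquad\lambda=cH^s,\qquad w=\lambda n^{-\varepsilon'},\qquad M=\lfloor n^{-2\varepsilon'}H^{1-d}\rfloor.
\]
Take $M$ disjoint cubes of side $2H$ with centers $z^l$ on $\{z_1=0\}$. Let $b,\chi\in C_c^\infty((-1,1)^d)$ take values in $[0,1]$, with $\chi=1$ on $[-1/2,1/2]^d$ and $b=1$ on the support of $\chi$. Write $b_l(z)=b((z-z^l)/H)$, and define $\chi_l$ likewise. Let the $\xi_l$ be i.i.d.\ with density $\pi(\xi)=\lambda^{-1}\pi_0(\xi/\lambda)$, where $\pi_0\in C_c^\infty((-1,1))$. Prior $\theta$ is the law of
\[
\delta_\theta(z)=\sum_{l=1}^M\Big\{\xi_l\,b_l(z)+cw^s\chi_l(z)\cos\Big(\frac{z_1+\xi_l}w+\theta\Big)\Big\}.
\]
Since $w\le H$, both terms have $C^s$ norm at most a fixed multiple of $c$. Also, $|\delta_\theta|\le2\lambda$.

\step{1} The law of the covariates does not depend on $\theta$. With probability tending to one, every cube contains at most $CnH^d\le C\lambda^{-2}$ observations. Condition on such covariates. Under each prior, the responses in different cubes are then independent.

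Fix a cube with $n_l$ observations. Let $P(\mathbf y;\xi,\vartheta)$ be the joint PMF of its responses under the perturbation $\xi b_l+cw^s\chi_l\cos(z_1/w+\vartheta)$, where $\xi$ and $\vartheta$ now vary separately. Each factor of $P$ is affine in $\xi$. So for each integer $k\ge0$,
\[
\partial_\xi^kP=k!\,P\sum_{|I|=k}\prod_{i\in I}U_i,
\]
where $U_i$ is the score of observation $i$ with respect to $\xi$. Under $P$, the scores are independent, centered and bounded, so the products are orthogonal. Therefore
\begin{equation}\label{eq:lik}
\sum_{\mathbf y}|\partial_\xi^kP|\le C_k\,n_l^{k/2}\le C_k\lambda^{-k}.
\end{equation}
Write $P=\sum_{j\in\mathbb Z}P_j(\mathbf y;\xi)e^{\mathrm ij\vartheta}$, a finite Fourier series. Each $P_j$ also satisfies \eqref{eq:lik}. Under prior $\theta$, the PMF of the responses in the cube is
\[
\int P(\mathbf y;\xi,\xi/w+\theta)\,\pi(\xi)\,d\xi=\sum_je^{\mathrm ij\theta}\int P_j(\mathbf y;\xi)\,\pi(\xi)\,e^{\mathrm ij\xi/w}\,d\xi.
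\]
The term $j=0$ does not depend on $\theta$. For $j\ne0$, integrating by parts $k\ge2$ times bounds the $\ell^1$ norm of the term by $C_k(w/(|j|\lambda))^k=C_k|j|^{-k}n^{-k\varepsilon'}$. Sum over $j$ and over the $M\le n$ cubes, and take $k>1/\varepsilon'$. The total variation distance between the laws of the data under any two of the priors tends to zero, uniformly in the phases.

\step{2} Suppose $|\gamma-\gamma_0|\le H$. On each cube, $|\zeta|\le CH$ and $\partial\zeta/\partial z_1\ge1/2$. So the contribution of a cube to \eqref{eq:rep} has norm at most
\begin{equation}\label{eq:cell}
C\int_{\text{cube}}\{\phi(\zeta+2\lambda)-\phi(\zeta-2\lambda)\}\,dz+C\lambda H^{d+r-1}\le C\lambda H^{d+r-2}.
\end{equation}
Let $\bar S_\theta(\gamma)$ be the mean of $S(\gamma,q_{\delta_\theta})$, and let $\gamma_n$ minimize the mean of $Q(\cdot,q_{\delta_0})$ over $B$. By strong convexity and \eqref{eq:cell},
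\[
|\gamma_n-\gamma_0|\le C|\bar S_0(\gamma_0)|\le CM\lambda H^{d+r-2}\le C\lambda n^{-2\varepsilon'}=o(w).
\]
Thus $\gamma_n$ is interior to $B$, $\bar S_0(\gamma_n)=0$, and $\zeta(\cdot,\gamma_n)=z_1+o(w)$ uniformly. From now on, $\zeta$ and $A$ are evaluated at $\gamma_n$. The contributions of the cubes are independent, so for every $\theta$,
\begin{equation}\label{eq:conc}
\big(E|S(\gamma_n,q_{\delta_\theta})-\bar S_\theta(\gamma_n)|^2\big)^{1/2}\le C\sqrt M\,\lambda H^{d+r-2}\le CH^{s+r-1+(d-1)/2}.
\end{equation}

\step{3} Let $I$ be the first coordinate of $(2\pi)^{-1}\int_0^{2\pi}e^{-\mathrm i\theta}\bar S_\theta(\gamma_n)\,d\theta$. By \eqref{eq:rep}, $I=\int I(z)\,dz$, where $I(z)$ vanishes outside the supports of the $\chi_l$. On the support of $\chi_l$ we have $b_l=1$; put $\alpha=cw^s\chi_l(z)$. Substitute first $\vartheta=(z_1+\xi)/w+\theta$ for $\theta$, and then $u=\zeta+\xi+\alpha\cos\vartheta$ for $\xi$. This gives
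\[
I(z)=\frac{e^{\mathrm i(z_1-\zeta)/w}}{2\pi}\int_0^{2\pi}e^{-\mathrm i\vartheta}\,e^{-\mathrm i(\alpha/w)\cos\vartheta}\,J_z(\zeta+\alpha\cos\vartheta)\,d\vartheta,
\]
where
\[
J_z(t)=\int_0^\infty e^{\mathrm iu/w}u^{r-1}A_1(z,u)\,\pi(u-t)\,du.
\]
If $t\le-2\lambda$, then $J_z(t)=0$. If $t\ge2\lambda$, the integrand is supported in $u\ge\lambda$, and $k$ integrations by parts give $|J_z(t)|\le C_k(w/\lambda)^k$. So the region $|z_1|>3\lambda$ contributes less than any power of $n^{-1}$ to $I$.

For $|t|\le4\lambda$, rescale $u$ by $\lambda$ and apply \eqref{eq:erd} with $\Lambda=\lambda/w$ to $J_z$ and to its derivative. Uniformly in $z$ and $t$,
\[
J_z(t)=\frac{w^r}\lambda\big\{c_rA_1(z,0)\,\pi_0(-t/\lambda)+o(1)\big\},\qquad|J_z'(t)|\le\frac{Cw^r}{\lambda^2}.
\]
Replacing $J_z(\zeta+\alpha\cos\vartheta)$ by $J_z(\zeta)$ therefore changes $I(z)$ by $O(\alpha w^r/\lambda^2)=o(\alpha w^{r-1}/\lambda)$. Since $\alpha/w\to0$,
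\[
\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\vartheta}e^{-\mathrm i(\alpha/w)\cos\vartheta}\,d\vartheta=-\frac{\mathrm i\alpha}{2w}(1+o(1)).
\]
Using $\zeta=z_1+o(w)$, we conclude that, uniformly over $|z_1|\le3\lambda$,
\[
I(z)=-\frac{\mathrm ic_r}2\,\frac{\alpha\,w^{r-1}}\lambda\big\{A_1(z,0)\,\pi_0(-z_1/\lambda)+o(1)\big\}.
\]
The leading terms all have the same complex argument. Integrating over the cubes gives
\[
|I|\ge cMH^{d-1}w^{s+r-1}\ge\tau_n:=c\,n^{-\rho_4-(s+r+1)\varepsilon'}.
\]
Hence there is a phase $\theta_n$ with $|\bar S_{\theta_n}(\gamma_n)|\ge\tau_n$.

\step{4} Recall that $n^{-\rho_4}=H^{s(s+r-1)}$. By \eqref{eq:gap}, the right side of \eqref{eq:conc} is $o(\tau_n)$ when $\varepsilon'$ is small. Now apply \eqref{eq:equiv}. Under prior $0$, $|\gamma(q)-\gamma_n|/\tau_n\to0$ in probability. Under prior $\theta_n$, $|\gamma(q)-\gamma_n|\ge c_2\tau_n$ with probability tending to one, for some $c_2>0$.

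For any estimator, the event $\{|\hat\gamma-\gamma_n|\ge c_2\tau_n/2\}$ has the same probability under the two mixtures up to $o(1)$, by Step 1. So under one of them, the error is at least $c_2\tau_n/4$ with probability at least $1/2-o(1)$. Thus $\tau_n$ is a lower rate. Since $\varepsilon'$ can be taken arbitrarily small, the proof is complete.
\end{proof}

\end{document}
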